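# Uniform confidence bands after arbitrary segmentation: validity without a change point model and the exact boundary for oracle width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands for the phases of a functional time series are usually justified by assuming a step function mean whose changes are estimated consistently. We construct bands that need neither assumption. They cover the average mean on all intervals of at least $n^\gamma$ observations simultaneously, at asymptotic level $1-\alpha$. This holds uniformly over any class of means on which the long run covariance can be estimated at a polynomial rate. The errors are stationary and nondegenerate, have Hölder norms with all moments, and are $\beta$-mixing faster than any power.

Suppose the mean does have $m$ steps and segments of length at least $\lceil n^\gamma\rceil\log n$. Suppose also that each standardized jump exceeds $(1+\eta)(\sqrt{2\log(n/\ell)}+\sqrt{2\log m}+\omega_n)$, where $\ell$ is the length of the shorter adjacent segment and $\omega_n\to\infty$ arbitrarily slowly. Then the bands on the true segments are asymptotically no wider than those of an oracle who knows the change points. For Gaussian errors, $n/\ell\to\infty$ and even $m\le(n/\ell)^\zeta$ with $\zeta<1$, no method achieves this at $1-\eta$ times $\sqrt{2\log(n/\ell)}+\sqrt{2\log m}$.

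## 1 Introduction

The joint angles of a runner form a functional time series with one curve per stride, and fatigue shows up as a change in its mean (Bastian et al., 2024). After cutting the run into phases, Bastian et al. (2025) attach simultaneous confidence bands to the mean curves of these phases. The bands are computed as if the phases had been fixed in advance. This is justified for a fixed step function, whose change points are eventually estimated so well that the estimation can be ignored. But a runner need not tire in steps, changes may be barely detectable, and pointwise guarantees after model selection are fragile (Leeb and Pötscher, 2005). We ask when the width can be kept while the model is given up.

Existing approaches pay for selection in different ways.

- Simultaneous inference (Berk et al., 2013) protects against every segmentation. The closest work of this kind is Bontemps et al. (2025), who cover all regions of a given minimal relative length. The multiscale calibration of Dümbgen and Spokoiny (2001) reaches short intervals. Critical values of this type do not depend on the signal, so the full price is paid even when the phases are obvious.
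- The bands of Frick et al. (2014) assume a step function with lower bounds on jumps and spacings. For functional time series, Kutta et al. (2025) give multiscale statements about the locations of changes.
- Conditional inference (Jewell et al., 2022) is tied to particular algorithms and to Gaussian errors.
- Splitting or randomization (Rasines and Young, 2023) spends a fraction $f$ of the information on selection. This multiplies the detection threshold by $f^{-1/2}$ and the width by $(1-f)^{-1/2}$.

We show that, to first order, neither the threshold nor the width has to increase.

**Summary of approach.** We observe
$$X_j(t)=\mu_j(t)+\epsilon_j(t),\qquad j=1,\dots,n,\quad t\in[0,1],$$
where $\mu=(\mu_1,\dots,\mu_n)\in C[0,1]^n$ may depend on $n$. The errors have long run covariance $\Gamma(s,t)=\sum_{l\in\mathbb Z}\mathbb E[\epsilon_0(s)\epsilon_l(t)]$. Put $\sigma^2(t)=\Gamma(t,t)$ and $\|f\|=\|f/\sigma\|_\infty$.

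An interval $I=[a,b]\subset[0,n]$ with integer endpoints stands for the observations $a+1,\dots,b$. Its length is $|I|=b-a$, and $\bar x_I$ is the average of a sequence $x$ over it. Fix $\alpha,\gamma\in(0,1)$ and let $\mathcal I$ be the set of intervals of length at least $h=\lceil n^\gamma\rceil$. Our bands are
$$\hat\mu_I^\pm(t)=\bar X_I(t)\pm\hat c(I)\,\hat\sigma(t)/\sqrt{|I|},\qquad I\in\mathcal I. \tag{1}$$
The first requirement is that, for a large class $\mathcal M_n$ of means,
$$\liminf_{n\to\infty}\ \inf_{\mu\in\mathcal M_n}\mathbb P_\mu\big(\hat\mu_I^-(t)\le\bar\mu_I(t)\le\hat\mu^+_I(t)\ \text{ for all } I\in\mathcal I,\ t\in[0,1]\big)\ge1-\alpha. \tag{2}$$
The phases may then be chosen by any algorithm, or by eye.

The second requirement concerns step means. Such a mean has change points $0=\tau_0<\tau_1<\dots<\tau_{m+1}=n$ and equals $\nu_i$ on the segment $I_i=[\tau_i,\tau_{i+1}]$ of length $n_i$. An oracle who knows the segments uses the critical value $q_m$ defined by
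$$\mathbb P(\|G_1\|\le q_m)^{m+1}=1-\alpha,$$
where $G_1$ is centered Gaussian with covariance $\Gamma$. We want $\hat c(I)\le(1+o(1))q_m$ on and near the true segments. Every interval is a segment of some mean with at most two changes, so $\hat c$ has to depend on the data.

For $1\le i\le m$ let
$$\ell_i=\min(n_{i-1},n_i),\qquad E_i=\Big(\frac{n_{i-1}n_i}{n_{i-1}+n_i}\Big)^{1/2}\|\nu_i-\nu_{i-1}\|.$$
The number $E_i$ is the energy of the change (Verzelen et al., 2023). Under the assumptions of Section 2, Theorems 1 and 2 show that both requirements can be met when the segments have length at least $h\log n$ and
$$E_i\ge(1+\eta)\big(\sqrt{2\log(n/\ell_i)}+\sqrt{2\log m}+\omega_n\big),\qquad i=1,\dots,m. \tag{3}$$
Here $\eta>0$ is arbitrary, $\omega_n\to\infty$ as slowly as we like, and $m$ may grow polynomially.

Theorem 3 shows that the constants in (3) are exact for Gaussian errors and sparse changes. Below the boundary, oracle width is impossible even if $m$ is known and coverage is demanded only for step means. The boundary has the form of the threshold for exact support recovery (Butucea et al., 2018); see Ning and Cheng (2020) for confidence sets in that model under a minimal signal condition.

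From Zrnic and Fithian (2024) we take the idea of enclosing a nonrandom family of targets between two observable ones. They obtain the enclosure from a confidence region for the whole parameter. Near (3) the radius of such a region is comparable to the signal, so a direct application loses a constant factor. We compare the data with an *independent replicate* instead of with the mean. An observable stability check certifies that the replicate would have shown its changes in nearly the same places.

Testing a margin before using a data-driven choice is the "propose-test-release" idea of Dwork and Lei (2009). The Gaussian rotation in our proof is that of Maurey and Pisier (Pisier, 1986). Step 1 of the proof of Theorem 1 is related to the multiple peaks phenomenon of Ding et al. (2015).

## 2 Confidence bands for all interval means

Write $\|f\|_{(\theta)}=\|f\|_\infty+\sup_{s\ne t}|f(s)-f(t)|/|s-t|^\theta$. We assume the following.

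- **(A1)** $(\epsilon_j)_{j\in\mathbb Z}$ is strictly stationary and centered, and for some $\theta\in(0,1]$ all moments of $\|\epsilon_0\|_{(\theta)}$ are finite.
- **(A2)** Its $\beta$-mixing coefficients satisfy $\beta(k)=O(k^{-r})$ for every $r$.
- **(A3)** $\sigma(t)>0$ for all $t$.
- **(A4)** $\hat\Gamma$ is a random covariance kernel with $\sup_{\mu\in\mathcal M_n}\mathbb P_\mu(\|\hat\Gamma-\Gamma\|_\infty>n^{-c})\to0$ for some $c>0$, and $\hat\sigma^2(t)=\hat\Gamma(t,t)$.

If $\Gamma$ is known, $\mathcal M_n$ may contain all mean sequences. Otherwise, Lemma 2 below verifies (A4) for
$$\mathcal M_n=\Big\{\mu:\ \sum_{j<n}\|\mu_{j+1}-\mu_j\|_\infty^2\le n^{1-\gamma}\Big\}. \tag{4}$$
This class allows gradual drift and polynomially many jumps, with no lower bound on their sizes or spacings.

Choose $\omega=\omega_n\to\infty$ with $\omega\le\log\log n$, and set
$$\rho=\omega^{-1/10},\qquad R=e^{\sqrt\omega},\qquad p(I)=\sqrt{2\log(n/|I|)}+\omega,\qquad s(I)=\sqrt\omega+4\sqrt{\log p(I)}.$$
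For $\lambda\ge1$, $\lambda I$ is the real interval with the same center as $I$ and length $\lambda|I|$. Note that $J\subset I$ implies $\lambda J\subset\lambda I$. We call $I'$ *$\delta$-close* to $I$ if corresponding endpoints differ by at most $\delta|I|$.

A *pair* $v=(I,I')$ consists of two adjacent members of $\mathcal I$, each of length at least $\rho|J_v|$, where $J_v=I\cup I'$ is its *window*. Define
$$Z_I(x)=\sqrt{|I|}\,\bar x_I,\qquad C_v(x)=\Big(\frac{|I||I'|}{|J_v|}\Big)^{1/2}(\bar x_{I'}-\bar x_I),\qquad T_v=\|C_v(X)/\hat\sigma\|_\infty .$$

We need three operations on families of intervals.

- $U_j(\mathcal F)$ is the set of $I\in\mathcal I$ such that $R^jI$ contains a member of $\mathcal F$.
- $S(\mathcal F,\mathcal F')$ is the set of $I=[a,b]\in\mathcal I$ with two properties. First, each of the *ends* $[a-\rho|I|,a+\rho|I|]$ and $[b-\rho|I|,b+\rho|I|]$ contains a member of $\mathcal F$ or one of the points $0,n$. Second, the *core* $[a+\rho|I|,b-\rho|I|]$ contains no member of $\mathcal F'$. This set increases with $\mathcal F$ and decreases with $\mathcal F'$.
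- $\hat q(\mathcal J)$ is the conditional $(1-\alpha)$-quantile of
$$\max_{I\in\mathcal J}\ \max_{t\in\{0,1/n,\dots,1\}}|Z_I(G^*)(t)|/\hat\sigma(t),$$
where, given the data, the $G_j^*$ are independent centered Gaussian with covariance $\hat\Gamma$.

**Algorithm 1 (Critical values)**

1. **Compute** all $T_v$. Call $v$ *significant* if $T_v>(1+\rho)p(J_v)$. Let $\hat m$ be the largest number of pairwise disjoint windows of significant pairs, and put
$$c_0(I)=\sqrt{2\log(n/|I|)}+s(I),\qquad c_1(I)=\sqrt{2\log(\hat m+1)}+s(I).$$
2. **Compute**
$$\mathcal H=\{J_v:T_v\ge(1+3\rho)p(J_v)+\sqrt{2\log(\hat m+1)}\},\qquad \mathcal F=\{J_v:T_v>(1+5\rho)p(J_v)\}.$$
3. **Check** whether every significant $v$ admits a pair $v'$ with $J_{v'}\subset\rho^{-6}J_v$ and $T_{v'}\ge(1+9\rho)p(J_{v'})$. If so, call the data *stable*.
4. **Compute** $\mathcal L^-=S(\mathcal D^-,\mathcal D^+)$ and $\mathcal L^+=S(\mathcal D^+,\mathcal D^-)$, where
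$$\begin{aligned}\mathcal D^-&=\{J_v\in U_1(\mathcal F):T_v\ge p(J_v)^{3/4}+c_1(J_v)\},\\ \mathcal D^+&=\{J_v\in U_3(\mathcal F):T_v\ge p(J_v)^{3/4}-c_1(J_v)\}.\end{aligned}$$
5. **Return** as $\hat c(I)$ the smallest applicable value among
   - $c_0(I)$, for every $I$;
   - $c_1(I)$, if $I\in U_1(\mathcal H)$, or if the data are stable and $I\in U_1(\mathcal F)$;
   - $\hat q(\mathcal L^+)$, if the data are stable and $I\in\mathcal L^-$.

### 2.1 Coverage

**Theorem 1.** *Under (A1)–(A4), the bands (1) with the critical values of Algorithm 1 satisfy (2).*

In all proofs $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $\mu$. "With high probability" means with probability tending to one uniformly in $\mu$.

We use Gaussian concentration in the following form (Ledoux, 2001). Let $f$ be a function of a bounded Gaussian process with variances at most $V$, and let $f$ be 1-Lipschitz for the supremum norm. Then a deviation of $f$ by at least $x>0$ from its median, or from its mean, has probability at most $e^{-x^2/(2V)}$ in each direction.

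*Proof.* After a reduction to Gaussian errors, we treat $U_1(\mathcal H)$, $U_1(\mathcal F)$ and $\mathcal L^-$ in turn.

**Step 0: Gaussian errors and their size.** Let $G=(G_1,\dots,G_n)$ be the Gaussian sequence of Lemma 1 below. By that lemma and (A4), the following two statements hold with high probability for all $I\in\mathcal I$ and all pairs $v$.

- The numbers $\|Z_I(\epsilon)/\hat\sigma\|_\infty$, $\|Z_I(G)\|$ and $\max_{t\in\{0,1/n,\dots,1\}}|Z_I(G)(t)|/\sigma(t)$ differ by at most $n^{-c}$.
- The numbers $T_v$ and $\|C_v(\mu+G)\|$, both truncated at $\log n$, differ by at most $n^{-c}$.

All thresholds and noise bounds below are $O(\sqrt{\log n})$. The truncation therefore affects no comparison, and we suppress it. Let $N(I)$ be the maximum of $\|Z_I(G)\|$ and of all $\|C_v(G)\|$ with $J_v=I$. Then
$$\big|T_v-\|C_v(\mu)\|\big|\le N(J_v)+1, \tag{5}$$
and the band on $I$ covers whenever $N(I)\le\hat c(I)-1$.

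Say that $I$ has *level* $k$ if $n2^{-k-1}<|I|\le n2^{-k}$. Divide the intervals of level $k$ into $2^k$ *cells*, according to which set $[in2^{-k},(i+1)n2^{-k})$ contains their left endpoint. For a point $x$ and $\lambda\ge1$,
$$\{I:x\in\lambda I\}\ \text{ meets at most }4\lambda\text{ cells of each level.} \tag{6}$$

The members of a cell lie in a common interval of length $2n2^{-k}$. The two parts of a pair with window in the cell have length at least $\rho n2^{-k-1}$, and $\|C_v\|\le\|Z_I\|+\|Z_{I'}\|$. By Lévy's maximal inequality, the maximum of $N$ over a cell thus has expectation at most $C\rho^{-1/2}\le\sqrt\omega/2$. It is a supremum of standard normal variables.

Let $\mathcal J$ be a family that is independent of $G$ and meets $M_k$ cells of level $k$. Apply concentration to each of these cells with $x=\sqrt{2\log M_k}+\sqrt{2\log(\omega(k+1)^2)}$. The failure probabilities sum to at most $2/\omega$. Since $k+1\le p(I)^2$ and $\omega\le p(I)$, with high probability
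$$N(I)\le\sqrt{2\log M_k}+s(I)-\sqrt\omega/2\qquad\text{for all $k$ and all } I\in\mathcal J\text{ of level }k. \tag{7}$$
Taking $\mathcal J=\mathcal I$ and using $s\le2\sqrt p$ gives
$$N(I)+1\le c_0(I)\le(1+\rho/2)p(I),\qquad I\in\mathcal I. \tag{8}$$
This justifies $c_0$. Moreover, $\sqrt{2\log(8R^5)}\le\sqrt\omega/2-1$, so on the event (7)
$$\max_kM_k\le8R^5(\hat m+1)\quad\Longrightarrow\quad N\le c_1-1\ \text{ on }\mathcal J. \tag{9}$$

**Step 1: a few nonrandom points meet every member of $\mathcal H$.** For an interval $P$ put
$$\xi(P)=\max_{J_v\subset P}\big\{\|C_v(\mu+G)\|-(1+2\rho)p(J_v)\big\},$$
with $\max\emptyset=-\infty$. For an integer $K\ge1$ let $r_K=\sqrt{2\log K}+2\sqrt{2\log\omega}$. Starting from $x_0=-1$, let $x_j$ be the least integer $x\le n$ with
$$\mathbb P\big(\xi([x_{j-1}+1,x])\ge r_K\big)\ge\frac1{\omega K}.$$
Stop when there is no such $x$. This produces $g_K\le n+1$ nonrandom points.

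Suppose $g_K\ge2K$. By concentration, each $\xi([x_{j-1}+1,x_j])$ has median at least $r_K-\sqrt{2\log(\omega K)}\ge\sqrt{2\log\omega}$. It is therefore negative with probability at most $1/\omega$. By Markov's inequality, with probability at least $1-2/\omega$, at least $K$ of the first $2K$ pieces have $\xi\ge0$. These pieces are disjoint and each contains a significant window. Hence $\hat m\ge K$ with high probability.

Now let $K$ be the least integer with $g_K<2K$. The last paragraph, applied to $K-1$ if $K>1$, gives $K\le\hat m+1$ with high probability. As $\rho\omega\ge2\sqrt{2\log\omega}+1$, every $J\in\mathcal H$ then has $\xi(J)\ge r_K$.

A window that avoids $x_1,\dots,x_{g_K}$ lies in some $[x_{j-1}+1,x_j-1]$ or in $[x_{g_K}+1,n]$. There are at most $2K$ such intervals, and each has $\xi\ge r_K$ with probability less than $1/(\omega K)$. So with high probability every member of $\mathcal H$ contains some $x_j$. Then $U_1(\mathcal H)$ lies in the nonrandom family $\{I:RI\text{ contains some }x_j\}$. By (6) this family meets at most $8R(\hat m+1)$ cells per level, and (9) justifies $c_1$ on $U_1(\mathcal H)$.

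**Step 2: stable data agree with an independent replicate.** For a vector $y=(y_v)$ indexed by the pairs, define $\mathcal F(y)=\{J_v:y_v>1+5\rho\}$ and
$$f(y)=\min_v\max\Big\{1+5\rho-y_v,\ \max_{v':\,J_{v'}\subset\rho^{-6}J_v}y_{v'}-1-5\rho\Big\}.$$
The function $f$ is 1-Lipschitz for the supremum norm. With $\hat y_v=\min(T_v/p(J_v),3)$ we have $\mathcal F=\mathcal F(\hat y)$, and stability means $f(\hat y)\ge4\rho$.

Suppose that $\|y-y'\|_\infty\le\rho$ and $f(y')\ge\rho$. If $y_v>1+5\rho$, then $y'_v>1+4\rho$, and so some $v'$ with $J_{v'}\subset\rho^{-6}J_v$ has $y'_{v'}\ge1+6\rho$. Thus
$$\text{for each }J\in\mathcal F(y),\ \text{ the interval }\rho^{-6}J\text{ contains a member of }\mathcal F(y'). \tag{10}$$

Let $G'$ be a copy of $G$ that is independent of everything else. Put $Q=\lceil7/\rho\rceil$ and, for $0\le k\le Q$,
$$G^{(k)}=\cos\Big(\frac{\pi k}{2Q}\Big)G+\sin\Big(\frac{\pi k}{2Q}\Big)G',\qquad y^{(k)}_v=\min\Big(\frac{\|C_v(\mu+G^{(k)})\|}{p(J_v)},3\Big).$$
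All $y^{(k)}$ have the same law. Let $f_0$ be a median of $f(y^{(0)})$. Since $p\ge\omega$, concentration gives
$$\mathbb P\big(\max_k|f(y^{(k)})-f_0|>\rho\big)\le2(Q+1)e^{-\rho^2\omega^2/2}\to0.$$
By (8) for $G$ and for $G'$, with high probability $\|y^{(k+1)}-y^{(k)}\|_\infty\le2\pi/Q\le\rho$ for all $k$. By Step 0, also $\|\hat y-y^{(0)}\|_\infty\le\rho$.

On these events, stability implies $f(y^{(0)})\ge3\rho$. Hence $f_0\ge2\rho$, and hence $f(y^{(k)})\ge\rho$ for every $k$. We may therefore apply (10) along the chain $\hat y,y^{(0)},\dots,y^{(Q)}$ in both directions. The accumulated dilation is $\rho^{-6(Q+1)}\le R$. For $\mathcal F_0=\mathcal F(y^{(Q)})$ we obtain that, with high probability, stability implies
$$U_1(\mathcal F)\subset U_2(\mathcal F_0)\subset U_3(\mathcal F)\subset U_4(\mathcal F_0)\subset U_5(\mathcal F). \tag{11}$$

The family $\mathcal F_0$ depends only on $\mu$ and $G'$, so (7) applies to $U_4(\mathcal F_0)$. A finite family of intervals with at most $\hat m$ disjoint members can be pierced by $\hat m$ points. By (6), $U_5(\mathcal F)$ therefore meets at most $4R^5\hat m$ cells per level. Now (9) and (11) show that, with high probability, stability implies
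$$N\le c_1-1\quad\text{on }U_3(\mathcal F). \tag{12}$$
This justifies the second use of $c_1$.

**Step 3: spending the level $\alpha$.** Define
$$\mathcal D_0=\{J_v\in U_2(\mathcal F_0):\|C_v(\mu)\|\ge p(J_v)^{3/4}\},\qquad\mathcal L_0=S(\mathcal D_0,\mathcal D_0).$$
Both families are independent of $G$. By (5), (11), (12) and the monotonicity of $S$, with high probability stability implies
$$\mathcal D^-\subset\mathcal D_0\subset\mathcal D^+,\qquad\mathcal L^-\subset\mathcal L_0\subset\mathcal L^+. \tag{13}$$

Let $F_{\mathcal J}$ be the distribution function of the maximum of $|Z_I(G)(t)|/\sigma(t)$ over $I\in\mathcal J$ and the grid. This maximum involves $d\le2(n+1)^3$ standard normal variables. We use two results of Chernozhukov et al. (2015, Theorems 2 and 3) about such maxima.

- Changing the covariances by at most $\Delta$ changes the distribution function by at most $C\Delta^{1/3}(1\vee\log(d/\Delta))^{2/3}$.
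- The maximum falls in a given interval of length $x$ with probability at most $Cx\sqrt{\log d}$.

By the first result and (A4), there is $a_n\to0$ such that with high probability, for all nonempty $\mathcal J$,
$$F_{\mathcal J}^{-1}(1-\alpha-a_n)\le\hat q(\mathcal J)\le F_{\mathcal J}^{-1}(1-\alpha+a_n). \tag{14}$$
Suppose that a band with critical value $\hat q(\mathcal L^+)$ fails on $\mathcal L^-$. By (13), (14) and Step 0, the Gaussian maximum over $\mathcal L_0$ then exceeds $F_{\mathcal L_0}^{-1}(1-\alpha-a_n)-n^{-c}$. Conditionally on $G'$, this has probability at most $\alpha+a_n+Cn^{-c}\sqrt{\log n}$. All other exceptional events have probability $o(1)$, and (2) follows. ∎

### 2.2 Width

Part (b) of the next theorem concerns single changes. It allows all other changes to be arbitrarily small or arbitrarily close together.

**Theorem 2.** *Assume (A1)–(A4) and fix $\eta>0$. There is a sequence $\delta_n\to0$ such that the following statements hold with probability tending to one, uniformly over the step means $\mu\in\mathcal M_n$ concerned.*

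*(a) If all $n_i\ge h\log n$ and (3) holds, then*
$$\hat c(I)\le(1+\delta_n)\,q_m$$
*for every $I$ that is $(\rho/4)$-close to one of $I_0,\dots,I_m$.*

*(b) For an arbitrary step mean, consider the changes $i$ with $\ell_i\ge h$ and*
$$E_i\ge(1+\eta)\big(\sqrt{2\log(n/\ell_i)}+2\sqrt{2\log m}+\omega\big).$$
*For all these $i$ and all $I\in\mathcal I$ that are $(\rho/4)$-close to $I_{i-1}$ or $I_i$,*
$$\hat c(I)\le\sqrt{2\log(m+1)}+5\sqrt{\log\log n}.$$
*This bound is $(1+o(1))q_m$ if $\log m/\log\log n\to\infty$.*

*Proof.* Put $\Lambda=\sqrt{2\log(m+1)}$, $p_i=\sqrt{2\log(n/\ell_i)}+\omega$ and $d_i=\|\nu_i-\nu_{i-1}\|$. We have
$$q_m=\Lambda+O(1),\qquad q_m\ge q_0>0. \tag{15}$$
The upper bound follows from concentration and the lower bounds from considering a single $t$. We work on the high probability events of the previous proof.

**Step 1: detection, and part (b).** By (5) and (8), a significant pair satisfies
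$$\|C_v(\mu)\|\ge\rho\,p(J_v)/2. \tag{16}$$
Its window therefore has a change in its interior. Hence $\hat m\le m$ and $c_1\le\Lambda+s$.

For $\ell_i\ge h$, let $v_i$ be the pair that meets at $\tau_i$ and has parts of lengths $\min(n_{i-1},\lfloor\ell_i/(2\rho)\rfloor)$ and $\min(n_i,\lfloor\ell_i/(2\rho)\rfloor)$. Then $\|C_{v_i}(\mu)\|\ge(1-3\rho)E_i$ and $p(J_{v_i})\le p_i$. Applying (7) to these at most $m$ windows gives, with high probability,
$$T_{v_i}\ge(1-3\rho)E_i-\sqrt{2\log m}-2\sqrt{p_i}\qquad\text{for all such }i. \tag{17}$$
If $I$ is $(\rho/4)$-close to $I_{i-1}$ or $I_i$, then $J_{v_i}\subset RI$. Under the condition of (b), (17) gives $J_{v_i}\in\mathcal H$, so $\hat c(I)\le\Lambda+s(I)$. As $s\le5\sqrt{\log\log n}$, this proves (b).

From now on assume the conditions of (a). Then (17) gives $T_{v_i}\ge(1+9\rho)p(J_{v_i})$ for all $i$.

**Step 2: the data are stable.** Let $v$ be significant, and let $\tau_i$ lie in the interior of $J=J_v$. If $|J|\ge\rho^4\ell_i$, then $J_{v_i}\subset\rho^{-6}J$, and $v'=v_i$ passes the check.

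Otherwise $\tau_i$ is the only change in $J$. Then $\|C_v(\mu)\|\le d_i\sqrt{|J|}/2$, and (16) gives $d_i\sqrt{|J|}\ge\rho p(J)$. Let $v'$ be the pair that meets at $\tau_i$ and has two parts of length $w=\lfloor\rho^{-4}|J|\rfloor\le\ell_i$. Its window lies in $\rho^{-6}J$, and
$$\|C_{v'}(\mu)\|=d_i\sqrt{w/2}\ge\frac{p(J)}{2\rho}\ge\frac{p(J_{v'})}{2\rho}.$$
By (5) and (8), $v'$ passes the check. So the data are stable, and (12) and (13) hold.

Call an interval $I$ *fine* if $\Lambda\le p(I)^{2/3}$. An interval shorter than a fine one is fine. Suppose that $I$ is $(\rho/4)$-close to a segment and is not fine. Then $\Lambda>\omega^{2/3}$ and $I\in U_1(\mathcal F)$, so
$$\hat c(I)\le\Lambda+2\sqrt{p(I)}\le\Lambda+2\Lambda^{3/4}=(1+o(1))q_m.$$
It remains to treat fine intervals.

**Step 3: the families $\mathcal L^\pm$.** We prove four facts.

*(i) A fine $J\in\mathcal D^+$ has a change in its interior.* Otherwise (5) and (12) give $T_v\le c_1(J)$ for every pair with window $J$. This is incompatible with $J\in\mathcal D^+$, because
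$$c_1(J)\le p(J)^{2/3}+2p(J)^{1/2}<p(J)^{3/4}/2 .$$

*(ii) Let $J_i^*=[\tau_i-w_i,\tau_i+w_i]$ with $w_i=\lfloor\rho\ell_i/8\rfloor\ge h$. If $\Lambda\le\rho E_i$, then $J_i^*\in\mathcal D^-$.* Indeed, $RJ_i^*\supset J_{v_i}$, so $J_i^*\in U_1(\mathcal F)$. The symmetric pair with this window has $\|C_v(\mu)\|\ge\sqrt\rho\,E_i/5$. On the other hand $p(J_i^*)\le2p_i\le2E_i$ and $E_i\ge\omega$, so
$$p(J_i^*)^{3/4}+2c_1(J_i^*)\le2\rho E_i+CE_i^{3/4}=o(\sqrt\rho\,E_i).$$
The claim follows from (5) and (12).

The hypothesis of (ii) holds whenever $\ell_i\le2|I|$ for some fine $I$. In that case $p(I)\le2E_i$, and so $\Lambda\le2E_i^{2/3}\le\rho E_i$.

*(iii) A fine $I$ that is $(\rho/4)$-close to $I_i$ belongs to $\mathcal L^-$.* By (ii), each end of $I$ contains a member of $\mathcal D^-$ or one of $0,n$. The core lies in $I_i$, so by (i) it contains no member of $\mathcal D^+$.

*(iv) A fine $I=[a,b]\in\mathcal L^+$ is $3\rho$-close to a segment.* By (i), each end contains one of $\tau_0,\dots,\tau_{m+1}$. A change $\tau_i\in[a+2\rho|I|,b-2\rho|I|]$ would thus have $\ell_i\le|I|$. By (ii) the core would then contain $J_i^*\in\mathcal D^-$, which is excluded. So two consecutive points $\tau_i,\tau_{i+1}$ lie within $2\rho|I|$ of $a$ and $b$, respectively.

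**Step 4: the quantile.** By (iii) it suffices to bound $\hat q(\mathcal L^+)$. Let $\mathcal J_1$ consist of the intervals that are $3\rho$-close to a segment. Let $\mathcal J_2$ consist of the intervals $I$ that are not fine and for which $2R^3I$ contains one of $\tau_0,\dots,\tau_{m+1}$.

Every member of $\mathcal F$ contains a change, and $\mathcal D^+\subset U_3(\mathcal F)$. Together with (iv), this gives $\mathcal L^+\subset\mathcal J_1\cup\mathcal J_2$. This family is nonrandom, and by (14) we need only bound its Gaussian quantile at level $1-\alpha+a_n$.

Suppose first that $\Lambda>\omega^{2/3}$. Intervals that are not fine have levels $k<\Lambda^3$. By (6), $\mathcal J_1\cup\mathcal J_2$ meets at most $CmR^3\Lambda^3$ cells in total. By concentration the quantile is at most
$$\sqrt{2\log(CmR^3\Lambda^3)}+C\rho^{-1/2}=(1+o(1))\Lambda=(1+o(1))q_m.$$

Suppose next that $\Lambda\le\omega^{2/3}$. Then $\mathcal J_2$ is empty. Let $V_i$ be the maximum of $\|Z_I(G)-Z_{I_i}(G)\|$ over all $I$ that are $3\rho$-close to $I_i$. Lévy's inequality gives $\mathbb EV_i\le C\sqrt\rho$, and the variances involved are at most $C\rho$. So with high probability
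$$\max_iV_i\le C\rho^{1/4}(1+\Lambda)=o(q_m).$$
The $Z_{I_i}(G)$ are independent copies of $G_1$. The quantile is therefore at most the oracle quantile at level $1-\alpha+o(1)$, plus $o(q_m)$.

This is $(1+o(1))q_m$ uniformly in $m$. Along sequences with $m\to\infty$, use (15). For bounded $m$, use that the distribution function of $\|G_1\|$ is strictly increasing on $(0,\infty)$, since the support of $G_1$ is a nontrivial linear space. ∎

Theorem 2 bounds the critical values on the true segments without locating them. Under one more condition the segments can also be read off from the data.

Go through $\mathcal D^-$ in order of increasing length, and accept a window if it is disjoint from those already accepted. This is the narrowest-first rule of Baranowski et al. (2019). Let $\hat I_0,\hat I_1,\dots$ be the closed gaps that the accepted windows leave in $[0,n]$.

**Corollary 1.** *In Theorem 2(a), assume in addition that $E_i\ge\omega^{1/10}\sqrt{2\log(m+1)}$ for all $i$. Then, uniformly over these means, the following holds with probability at least $1-\alpha-o(1)$. There are exactly $m+1$ gaps, the band on each $\hat I_i$ contains $\nu_i$, and its half-width is at most $(1+o(1))q_m\sigma(t)/\sqrt{n_i}$.*

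The additional condition follows from (3) if $m$ is bounded. It also follows if $\log m=o(\min_i\log(n/\ell_i))$ and $\omega$ grows slowly enough.

*Proof.* By (13), every member of $\mathcal D^-$ contains a change. By (ii), all $J_i^*$ belong to $\mathcal D^-$.

When $J_i^*$ is examined, it is either accepted or meets an accepted window that is no longer. Such a window lies within $3w_i<\ell_i$ of $\tau_i$, so the only change it can contain is $\tau_i$. Hence each $\tau_i$ lies in its own accepted window, of length at most $\rho\ell_i/4$. By disjointness there are no other accepted windows.

Thus $\hat I_i\subset I_i$, and $\hat I_i$ is $(\rho/4)$-close to $I_i$. Apply Theorems 1 and 2. ∎

### 2.3 Sharpness of the boundary

The next theorem applies to arbitrary bands, which need not be centered at $\bar X_I$. It includes methods that report only some intervals, since the others can be given infinite width.

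**Theorem 3.** *Let the errors be independent Gaussian with known covariance $\Gamma$ satisfying (A3), and fix $\eta,\zeta\in(0,1)$. Let $\ell=\ell(n)$ and an even $m=m(n)$ satisfy $n/\ell\to\infty$ and $2\le m\le(n/\ell)^\zeta$. Let $\mathcal S_n$ be the class of step means with exactly $m$ changes, all with $\ell_i=\ell$ and*
$$E_i\ge(1-\eta)\big(\sqrt{2\log(n/\ell)}+\sqrt{2\log m}\big).$$
*There is $\kappa=\kappa(\eta,\zeta)>0$ with the following property. Consider any bands that satisfy (2) with $\mathcal M_n=\mathcal S_n$. Let $O_n$ be the event that every segment $I_i$ has a $\kappa$-close interval whose band has half-width at most $(1+\kappa)q_m\sigma(t)/\sqrt{n_i}$ for all $t$. Then*
$$\limsup_{n\to\infty}\ \inf_{\mu\in\mathcal S_n}\mathbb P_\mu(O_n)\le\alpha.$$

*Proof.* We show that such bands would solve an impossible support recovery problem. Decreasing $\eta$ shrinks $\mathcal S_n$, so we may take $\eta$ as small as we wish.

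Let $A=\lceil\log(n/\ell)\rceil$. Place $M=\lfloor n/((A+1)\ell)\rfloor-1$ sites of length $\ell$ in $[0,n]$, at distance at least $A\ell$ from each other and from $0$ and $n$. Then $\log M\sim\log(n/\ell)$. Put
$$k=m/2,\qquad H=(1-\eta/2)\big(\sqrt{2\log M}+\sqrt{2\log k}\big),\qquad g=\Gamma(\cdot,0)/\sigma(0).$$
By the Cauchy–Schwarz inequality, $\|g\|=1$.

Draw a set $B$ of $k$ sites uniformly at random. Let the mean be $Hg/\sqrt\ell$ on these sites and zero elsewhere. Every change has energy at least $H\sqrt{A/(A+1)}$, so this mean lies in $\mathcal S_n$ for large $n$.

The likelihood ratio of $G_1+ag$ with respect to $G_1$ is $x\mapsto\exp(ax(0)/\sigma(0)-a^2/2)$. Hence the variables $Y_P=Z_P(X)(0)/\sigma(0)$, indexed by the sites $P$, are sufficient. Given $B$ they are independent, with $Y_P\sim\mathcal N(H\mathbf 1\{P\in B\},1)$. The estimator most likely to equal $B$ selects the $k$ largest of them. But
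$$\max_{P\notin B}Y_P=\sqrt{2\log M}+O_{\mathbb P}(1),$$
while
$$\min_{P\in B}Y_P=H-\sqrt{2\log k}+O_{\mathbb P}(1)\le(1-\eta/2)\sqrt{2\log M}+O_{\mathbb P}(1).$$
So $\mathbb P(\hat B=B)\to0$ for every estimator $\hat B$.

By (15), $\limsup q_m/H\le(1-\eta/2)^{-1}\sqrt\zeta/(1+\sqrt\zeta)$, which is less than $1/2$ for small $\eta$. Choose $\kappa\in(0,1/4)$ such that, for large $n$,
$$H\,\frac{1-2\kappa}{1+2\kappa}>2(1+\kappa)q_m. \tag{18}$$
Let $\hat B$ consist of the sites with a $\kappa$-close interval whose band at $t=0$ excludes zero and has half-width at most $(1+\kappa)q_m\sigma(0)/\sqrt\ell$.

Suppose that all bands cover and that $O_n$ occurs. An interval that is $\kappa$-close to a site outside $B$ has mean zero, so that site is not selected. An interval that is $\kappa$-close to a site in $B$ has, at $t=0$, mean at least $\sigma(0)/\sqrt\ell$ times the left side of (18). The narrow band provided by $O_n$ therefore excludes zero.

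Thus $\hat B=B$ on this event. Averaging over $B$ gives $\mathbb P(O_n)\le\alpha+o(1)$. ∎

### 2.4 Gaussian approximation and the long run covariance

We now supply the two lemmas announced above. Rosenthal's inequality for mixing sequences (Doukhan, 1994, Section 1.4) gives the following under (A2). For every $r\ge2$, every finite $A\subset\mathbb Z$ and every real function $f$ with $\mathbb Ef(\epsilon_0)=0$,
$$\Big\|\sum_{j\in A}f(\epsilon_j)\Big\|_{L^r}\le C_r|A|^{1/2}\|f(\epsilon_0)\|_{L^{2r}}. \tag{19}$$
In particular, $\|Z_I(\epsilon)(s)-Z_I(\epsilon)(t)\|_{L^r}\le C_r|s-t|^\theta$. Kolmogorov's criterion then yields
$$\sup_I\mathbb E\|Z_I(\epsilon)\|_{(\theta/2)}^r<\infty\qquad\text{for all }r. \tag{20}$$
The same bound holds for independent Gaussian curves with covariance $\Gamma$.

The covariance inequality for mixing sequences gives $\sum_l|l|\sup_{s,t}|\mathbb E\epsilon_0(s)\epsilon_l(t)|<\infty$. Hence $Z_I(\epsilon)$ has covariance $\Gamma+O(1/|I|)$ uniformly in $s,t$. Also, $\sigma$ is Hölder continuous and bounded away from zero.

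**Lemma 1.** *Under (A1) and (A2) there are, on an enlarged probability space, independent centered Gaussian curves $G_1,\dots,G_n$ with covariance $\Gamma$ such that*
$$\max_{I\in\mathcal I}\|Z_I(\epsilon)-Z_I(G)\|_\infty=O_{\mathbb P}(n^{-c})$$
*for some $c>0$. Moreover, $\max_I(\|Z_I(\epsilon)\|_{(\theta/2)}+\|Z_I(G)\|_{(\theta/2)})=O_{\mathbb P}(n^a)$ for every $a>0$.*

*Proof.* The second claim follows from (20) and a union bound. For the first we use two classical couplings.

- *Berbee's lemma* (Doukhan, 1994, Section 1.2). If $M$ blocks are separated by gaps of length $k$, they can be replaced by independent copies, except on an event of probability at most $M\beta(k)$.
- *Yurinskii's coupling* (Pollard, 2002, Chapter 10). A sum of independent centered vectors $\xi_i\in\mathbb R^d$ can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability at most $CB(1+|\log B|/d)$. Here $B=d\delta^{-3}\sum_i\mathbb E|\xi_i|^3$.

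We first couple a single block of length $L$. Divide it into about $L^{1/2}$ sub-blocks of length $\lfloor L^{1/2}\rfloor$, separated by gaps of length $\lfloor L^{1/4}\rfloor$. Evaluate the curves at $d=\lceil L^{1/40}\rceil$ equidistant points. There are four errors.

1. The $O(L^{3/4})$ omitted indices contribute $O(d^{1/2}L^{-1/8})$ in $L^2$ to the normalized sum, by (19).
2. After Berbee's lemma, Yurinskii's coupling with $\delta=1/d$ applies with $B=O(d^{11/2}L^{-1/4})=O(L^{-1/10})$.
3. The covariance $\Sigma$ of the resulting Gaussian vector differs entrywise by $O(L^{-1/4})$ from the restriction $\Sigma'$ of $\Gamma$. By the Powers–Størmer inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_{\rm tr}$, correcting it costs $O(dL^{-1/8})$ in $L^2$.
4. Passing from the $d$ points to $[0,1]$ costs $O(d^{-\theta/2})$ in $L^2$, by (20).

So the normalized block sum is within $CL^{-c}$ of a Gaussian curve with covariance $\Gamma$, except with probability $O(L^{-c})$. The difference $D$ is centered, and all moments of $\|D\|_\infty$ are bounded in $L$. Consequently $\mathbb E\|D\|_\infty^2\le CL^{-2\lambda}$ for some $\lambda\in(0,1/4]$.

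Now cut the sample into blocks of length $L=\lfloor\sqrt h\rfloor$, separated by gaps of length $\lfloor\sqrt L\rfloor$. By Berbee's lemma and (A2), these blocks coincide with independent ones with high probability. Couple each independent block as above, using independent auxiliary randomness. Complete the Gaussian block sums to an independent sequence $G_1,\dots,G_n$.

Fix $I\in\mathcal I$, $t$ and $r\ge4$. By Rosenthal's inequality for independent variables, the at most $|I|/L$ complete blocks in $I$ contribute to $Z_I(\epsilon)(t)-Z_I(G)(t)$ a term of $L^r$ norm at most
$$C_r\big(L^{-\lambda}+(L/|I|)^{1/2-1/r}\big)\le 2C_rL^{-\lambda}.$$
The remaining $O(|I|/\sqrt L)$ indices contribute at most $C_rL^{-1/4}$, by (19).

The exponent $\lambda$ does not depend on $r$. Taking $r$ large, a union bound over all $I$ and all $t\in\{0,1/n,\dots,1\}$ gives a polynomial rate on the grid. The second claim extends it to all $t$. ∎

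To estimate $\Gamma$ without a segmentation, we use differences of block means. Let $L=\lceil n^{\gamma/4}\rceil$ and $K=\lfloor n/(2L)\rfloor$, and define
$$D_k(x)=\sqrt{L/2}\,\big(\bar x_{[(2k-1)L,\,2kL]}-\bar x_{[(2k-2)L,\,(2k-1)L]}\big),\qquad\hat\Gamma(s,t)=\frac1K\sum_{k=1}^KD_k(X)(s)\,D_k(X)(t).$$
With this choice $\hat q$ is a multiplier bootstrap quantile. One may take $G_j^*=K^{-1/2}\sum_ke_{jk}D_k(X)$ with independent standard normal $e_{jk}$.

**Lemma 2.** *Under (A1) and (A2), this estimator satisfies (A4) for the class (4).*

*Proof.* By the Cauchy–Schwarz inequality, $\|D_k(\mu)\|_\infty^2$ is at most $L^2$ times the sum of $\|\mu_{j+1}-\mu_j\|_\infty^2$ within the $k$th double block. Hence, uniformly over (4),
$$K^{-1}\sum_k\|D_k(\mu)\|_\infty^2\le CL^3n^{-\gamma}=O(n^{-\gamma/4}).$$
By (20), $K^{-1}\sum_k\|D_k(\epsilon)\|_\infty^2=O_{\mathbb P}(1)$. Replacing $X$ by $\epsilon$ therefore changes $\hat\Gamma$ by $O_{\mathbb P}(n^{-\gamma/8})$.

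The products $D_k(\epsilon)(s)D_k(\epsilon)(t)$ have mean $\Gamma(s,t)+O(1/L)$ and bounded moments of all orders. As a sequence in $k$ they satisfy (A2) uniformly in $L$. By the inequality in (19), their centered average is $O(K^{-1/2})$ in every $L^r$. A union bound over $s,t\in\{0,1/n,\dots,1\}$, with (20) between the grid points, completes the proof. ∎

## 3 Application to fatigue phases

We close with the consequences for joint angle data. They are asymptotic. The tuning sequences were chosen to make the proofs transparent, and we make no claim about performance at a given sample size.

### 3.1 Bands after relevant change detection

Bastian et al. (2025) retain the phases that follow a change larger than a threshold $\Delta$, and their data analysis chooses $\Delta$ from the data. In their general coverage bound, the level of the relevance test is added to $\alpha$.

Under (A1)–(A4), Theorem 1 gives asymptotic level $1-\alpha$ for the average mean curves of all reported phases of length at least $h$. This holds whatever the detector, the test and the choice of $\Delta$, and it continues to hold when fatigue sets in gradually.

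If the mean is a fixed step function, then $E_i$ is of order $\sqrt n$ and (3) holds. Every segmentation whose change points are accurate to $o_{\mathbb P}(\rho n)$ then receives critical values of at most $(1+o(1))q_m$.

Two differences from their setting should be kept in mind. We require all moments of the errors. Also, our oracle accounts for all $m+1$ segments, rather than only the relevant ones.

### 3.2 Range of motion

Define the range of motion of a phase $I$ as $\max_t\bar\mu_I(t)-\min_t\bar\mu_I(t)$. On the event in (2) it lies in
$$\Big[\big(\max_t\hat\mu_I^-(t)-\min_t\hat\mu_I^+(t)\big)_+,\ \ \max_t\hat\mu_I^+(t)-\min_t\hat\mu_I^-(t)\Big]$$
for every $I\in\mathcal I$ at once. Rested and fatigued stretches of a run can thus be chosen after looking at the data and compared without further correction.

## References

Baranowski, R., Chen, Y., and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *Journal of the Royal Statistical Society B*, 81:649–672.

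Bastian, P., Basu, R., and Dette, H. (2024). Multiple change point detection in functional data with applications to biomechanical fatigue data. *The Annals of Applied Statistics*, 18:3109–3129.

Bastian, P., Basu, R., and Dette, H. (2025). Uniform confidence bands for joint angles across different fatigue phases. arXiv:2502.08430.

Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. (2013). Valid post-selection inference. *The Annals of Statistics*, 41:802–837.

Bontemps, D., Bachoc, F., and Neuvial, P. (2025). Inference post region selection. arXiv:2506.11564.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *The Annals of Statistics*, 46:1837–1875.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162:47–70.

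Ding, J., Eldan, R., and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *The Annals of Probability*, 43:3468–3493.

Doukhan, P. (1994). *Mixing: Properties and Examples*. Springer.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *The Annals of Statistics*, 29:124–152.

Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *Proceedings of the 41st ACM Symposium on Theory of Computing*, 371–380.

Frick, K., Munk, A., and Sieling, H. (2014). Multiscale change point inference. *Journal of the Royal Statistical Society B*, 76:495–580.

Jewell, S., Fearnhead, P., and Witten, D. (2022). Testing for a change in mean after changepoint detection. *Journal of the Royal Statistical Society B*, 84:1082–1104.

Kutta, T., Dette, H., and Wang, S. (2025). Multiscale change point detection for functional time series. arXiv:2511.06870.

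Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory*, 21:21–59.

Ning, Y. and Cheng, G. (2020). Sparse confidence sets for normal mean models. arXiv:2008.07107.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika*, 110:597–614.

Verzelen, N., Fromont, M., Lerasle, M., and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *The Annals of Statistics*, 51:1586–1610.

Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. *The Annals of Statistics*, 52. arXiv:2212.09009.
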